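# Optimal trading in a crowd: when a fictive mean-reversion signal confirms itself

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Quadratic Regulator of Clinet, Perreton and Reydellet makes an execution aggressive in the money by assuming a mean-reversion that the price need not have. We ask whether a crowd of such algorithms can make the assumption come true through permanent impact. The crowd is a continuum of small overlapping orders, balanced between buys and sells, with constant market parameters, forced completion and no sign constraint. We prove that it is stable at every size and lowers the variance of price changes at every horizon, both for the arrival price with a constant signal and for the running VWAP. We then let identical arrival-price brokers re-estimate their signal by maximum likelihood. Let $\Lambda$ be the number of live orders times the ratio of permanent to temporary cost of a constant-speed order. Without urgency, a positive self-confirming signal exists if and only if $\Lambda>24$. For a large dimensionless urgency $\gamma$, such signals appear at $\Lambda\sim\frac23\gamma^2$, while the zero signal remains locally stable up to $\Lambda\sim\gamma^2$, so the two regimes coexist. In a crowd of identical arrival-price brokers, the signal yields exactly zero expected price improvement, even when it is confirmed.

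## 1 Introduction

In the models of Bertsimas and Lo (1998) and Almgren and Chriss (2001), a broker facing a martingale price can fix the trading curve in advance. Reacting to prices is justified by a predictive signal, as in Lehalle and Neuman (2019). Clinet, Perreton and Reydellet (2021), hereafter CPR, use such a signal in an unusual way. They put a mean-reversion rate $\kappa$ into a Linear Quadratic Regulator (LQR), describe it as fictive, and run the strategy on prices that do not revert. The rate is then a dial for *aggressiveness in the money*, the tendency to trade faster at favorable prices.

This treats the price as given. Yet when the price rises, every such buyer slows down and every such seller speeds up, so their permanent impact pushes the price back. A broker who later estimates $\kappa$ from its executions may find the mean-reversion that it had only pretended to believe in. Can the fiction sustain itself in this way? Deadlines make the question delicate. Every postponed share must be traded later, so the crowd eventually undoes its own push. Delayed feedback of this kind can also make prices oscillate.

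The closest earlier work is Wyart and Bouchaud (2007), to whom the idea of a threshold for self-fulfilling contrarian beliefs is due. Their agents trade on the last return with an estimated coefficient, and a small-signal expansion gives a continuous phase transition. These agents have no order to complete. Our notion of equilibrium, a misspecified model that fits the data it generates, comes from Hommes and Sorger (1998), Hommes and Zhu (2014) and Esponda and Pouzo (2016). Crowds of executing agents who anticipate the aggregate flow are studied by Cardaliaguet and Lehalle (2018) and Neuman and Voß (2023); see also Leclère and Rosenbaum (2026) for heterogeneous forecast horizons. Bayraktar and Munk (2017) obtain mini-flash crashes from misspecified execution models, and Benhamou et al. (2026) give a stability threshold for a one-lag feedback among allocators. We know of no earlier result on the stability or self-confirmation of overlapping, price-reactive executions with deadlines.

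We answer the question for the unconstrained LQR, in the continuum model of Section 2, without assuming that the signal or the feedback is small.

- **Stability.** Every finite mixture of the order types considered is stable and lowers variance at all horizons. Aggressiveness in the money alone does not guarantee this.
- **A sharp threshold.** For identical arrival-price orders without urgency, a positive self-confirming signal exists exactly when a crowding index exceeds 24.
- **A discontinuous transition.** For identical and very urgent arrival-price orders, strong self-confirming signals already exist at asymptotically two thirds of the crowding needed to amplify a weak one.
- **No profit.** For identical arrival-price orders, following the signal costs more than ignoring it.

Two tools give these results: a trigonometric inequality for the crowd's delay kernel, and a pair of exact identities for the variance of price changes.

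Section 2 sets up the crowd and Section 3 establishes its stability. Section 4 treats recalibration and the threshold, Section 5 urgent orders, and Section 6 the value of the signal. Section 7 concludes, and the appendix contains all proofs.

## 2 Model

### The regulator

We use the continuous-time setting of CPR, with quantities in shares and currency, flat volumes, no spread and no trend. An order is executed over $[0,T]$ at speed $x_t$, and $q_t$ is the quantity left. Its slippage is $p_t=\mathfrak s(S_t-\mathfrak S_t)$, where $\mathfrak s=\pm1$ is the side, $S$ the price and $\mathfrak S$ the benchmark. The broker minimizes

$$\mathbb E\int_0^T(\eta x_t^2+p_tx_t+\beta q_t^2)\,dt,\qquad q_T=0,$$

with $\eta>0$ and $\beta\ge0$. It believes that $p$ has drift $-\kappa_tp_t$ and volatility $\sigma$. The order is too small for its own permanent impact to matter, and $x_t$ may have either sign.

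Put $\gamma=\sqrt{\beta/\eta}$ and $\Psi(\tau)=\sinh(\gamma\tau)/\gamma$, with $\Psi(\tau)=\tau$ if $\gamma=0$. In terms of the remaining time $\tau=T-t$, the optimal rule is

$$x_t=\frac{\Psi'(\tau)}{\Psi(\tau)}\,q_t-\frac{h(\tau)}{2\eta}\,p_t, \tag{1}$$

$$h(\tau)=\int_t^T\kappa_u\,e^{-\int_t^u\kappa_v\,dv}\,\frac{\Psi(T-u)}{\Psi(\tau)}\,du\in[0,1]. \tag{2}$$

This solves the Riccati system of CPR's Theorem 4, with zero permanent impact, in the limit of an infinite terminal penalty. (The price coefficient displayed in their Theorem 5 omits a factor $e^{-\kappa\tau}$ that is present in its proof.) We call $h$ the *gain*. A zero gain gives the Almgren–Chriss curve.

We consider two kinds of orders.

- *Arrival-price orders* have $\mathfrak S_t=S_0$ and a constant signal $\kappa>0$.
- *Running-VWAP orders* have $\mathfrak S_t=t^{-1}\int_0^tS_u\,du$ and any deterministic signal $\kappa_t\ge0$ that is locally integrable on $(0,T]$ and not almost everywhere zero. This includes the choice $\kappa_t\propto1/t$ suggested by CPR.

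A *type* consists of a benchmark, a signal and the values $T,\eta,\beta$.

### The crowd

Consider an order that starts at time $s$. At age $a$, let $\Delta_s(a)$ be the price minus the order's benchmark. Let $y_s(a)$ be its net purchases in excess of those of the Almgren–Chriss curve. Solving (1) gives, for either side and any order size,

$$y_s(a)=-\frac1{2\eta}\int_0^a\frac{\Psi(T-a)}{\Psi(T-b)}\,h(T-b)\,\Delta_s(b)\,db . \tag{3}$$

In particular $y_s(0)=y_s(T)=0$.

Orders of type $j$ arrive as a continuum at a constant rate $\rho_j>0$, and there are finitely many types. Buys and sells are balanced within each type, so their Almgren–Chriss flows cancel. The true price has no mean-reversion of its own:

$$S_t=\sigma W_t+\mu Y_t,\qquad Y_t=\sum_j\rho_j\int_0^{T_j}y^j_{t-a}(a)\,da . \tag{4}$$

Here $W$ is a two-sided Brownian motion and $\mu>0$ is the permanent impact coefficient. We take this continuum description as the model.

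Substituting (3) into (4) gives

$$S_t+\int_0^\infty\mathbf K(r)S_{t-r}\,dr=\sigma W_t,\qquad \mathbf K=\sum_j\frac{\rho_j\mu}{2\eta_j}K_j . \tag{5}$$

The kernel $K$ of a type is bounded and supported in $[0,T]$. Its Laplace transform is

$$\hat K(z)=\int_0^Th(\tau)R_z(\tau)\big(1-E_z(T-\tau)\big)\,d\tau,\qquad R_z(\tau)=\int_0^\tau e^{-zr}\frac{\Psi(\tau-r)}{\Psi(\tau)}\,dr, \tag{6}$$

where $E_z(b)=e^{-zb}$ for the arrival price and $E_z(b)=(1-e^{-zb})/(zb)$ for the running VWAP. Thus $\int K=\hat K(0)=0$, and $K$ takes both signs. For arrival-price orders, $h=\kappa R_\kappa$, and with $w=h/\Psi$ we have

$$K(r)=\int_r^Tw(\tau)\Psi(\tau-r)\,d\tau-\Psi(T-r)\int_{T-r}^Tw(\tau)\,d\tau . \tag{7}$$

## 3 Stability of the crowd

The first result holds for all arrival rates and all mixtures of types.

**Theorem 1 (Unconditional stability).**

1. *For every type, $\operatorname{Re}\hat K(i\omega)>0$ for all real $\omega\ne0$.*
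2. *Equation (5) has a solution $S$ on $\mathbb R$ for which $Y$ is a centered stationary Gaussian process depending only on past increments of $W$. The difference between $S$ and any solution on $(0,\infty)$ started from a bounded price history tends to zero exponentially fast, almost surely.*
3. *The variogram $D(a)=\sigma^{-2}\,\mathbb E(S_{t+a}-S_t)^2$ of this stationary price is*

$$D(a)=\frac1\pi\int_{\mathbb R}\frac{1-\cos\omega a}{\omega^2}\,\frac{d\omega}{|1+\hat{\mathbf K}(i\omega)|^2}. \tag{8}$$

*It satisfies $D(a)<a$ for every $a>0$, and $D(a)/a\to1$ as $a\downarrow0$ and as $a\to\infty$. If all arrival rates are multiplied by $c$, then $D(a)$ decreases strictly to $0$ as $c$ increases to infinity.*

Three comments are in order.

- The inequality $D(a)<a$ says that the fictive signal produces real mean-reversion, in the sense of variance ratios, at every horizon.
- Long-run volatility is unchanged, because all orders complete. In particular the price never becomes an Ornstein–Uhlenbeck process.
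- Statement 1 is a passivity property, and deducing stability from passivity is classical (Desoer and Vidyasagar, 1975). The work lies in proving passivity for the arrival price, where it depends on the shape of the optimal gain.

The next result shows that some condition on the gain is needed.

**Proposition 1.** *Take the arrival-price benchmark, $T=1$ and $\gamma=0$. There are a smooth function $0\le h\le1$ and an arrival rate such that, if all orders follow (1) with this gain, equation (5) with $\sigma=0$ has the undamped solution $\cos(9\pi t/2)$.*

## 4 Recalibrating $\kappa$

From now on there is a single arrival-price type, and $S$ is the stationary price. We take $T$ as the unit of time, so $\kappa$ and $\gamma$ stand for $\kappa T$ and $\gamma T$. Then $\mathbf K=\Lambda K$, where in the original units

$$\Lambda=\frac{\rho\mu T^2}{2\eta}=\rho T\times\frac{\mu Q^2/2}{\eta Q^2/T}.$$

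The first factor is the number of live orders. The second is the ratio of permanent to temporary cost for an order of $Q$ shares traded at constant speed.

Suppose that brokers fit their own model to a long record of completed orders. Maximizing the pooled Ornstein–Uhlenbeck likelihood gives the estimate

$$-\sum\int_0^1p\,dp\ \Big/\ \sum\int_0^1p^2\,dt .$$

The process $Y$ is continuously differentiable, so Itô's formula gives $2\int_0^1p\,dp=p_1^2-\sigma^2$. By the ergodic theorem for Brownian increments, the estimate converges almost surely to

$$\Phi(\kappa,\Lambda)=\frac{1-D(1)}{2\int_0^1D(a)\,da}, \tag{9}$$

where $\kappa$ is the signal in use. We call $\kappa$ *self-confirming* if $\Phi(\kappa,\Lambda)=\kappa$. The zero signal always is. We describe gradual recalibration by the usual learning equation (Evans and Honkapohja, 2001),

$$\dot\kappa=\Phi(\kappa,\Lambda)-\kappa , \tag{10}$$

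whose time scale is much slower than that of trading.

**Theorem 2 (The self-confirming curve).** *Let $\gamma\ge0$. Each $\kappa>0$ is self-confirming for exactly one crowding index $\mathcal L(\kappa)$, and $\Phi(\kappa,\Lambda)-\kappa$ has the sign of $\Lambda-\mathcal L(\kappa)$. The function $\mathcal L$ is continuous, and*

$$\mathcal L(0+)=\Lambda_0(\gamma):=\frac{\gamma^4}{\gamma^2-8\log\cosh(\gamma/2)},\qquad \lim_{\kappa\to\infty}\frac{\mathcal L(\kappa)}{\kappa}=2+\frac1{3B},$$

*where $B=\int_0^1(1-\tau)\gamma^{-1}\tanh(\gamma\tau/2)\,d\tau$. For $\gamma=0$ these constants are $\Lambda_0=24$ and $B=1/12$.*

So recalibration amplifies a very weak signal when $\Lambda>\Lambda_0$ and damps it when $\Lambda<\Lambda_0$. This leaves open whether a strong signal can survive below $\Lambda_0$. Without urgency it cannot.

**Theorem 3 (Sharp threshold without urgency).** *Let $\gamma=0$. For all $\kappa,\Lambda>0$,*

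$$0<\Phi(\kappa,\Lambda)<\frac{\Lambda}{24}\,\kappa . \tag{11}$$

*A positive self-confirming signal exists if and only if $\Lambda>24$. If $\Lambda\le24$, every solution of (10) with $\kappa(0)>0$ tends to zero. If $\Lambda>24$, every such solution tends to a positive self-confirming signal. Any choice $\kappa_\Lambda$ of positive self-confirming signals satisfies*

$$\kappa_\Lambda\sim\frac{5}{24}(\Lambda-24)\quad\text{as }\Lambda\downarrow24,\qquad\qquad \kappa_\Lambda\sim\frac\Lambda6\quad\text{as }\Lambda\to\infty .$$

We note the following.

- In the original units, the condition is $\rho\mu T^2>48\eta$. It involves neither volatility nor order size. At a fixed arrival rate, doubling the duration of orders multiplies $\Lambda$ by four.
- The gain is bounded by 1, but the confirmed signal does not saturate. It grows linearly with the crowd.
- We do not prove that the positive self-confirming signal is unique. The statements above cover all of them.

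## 5 Urgent orders

Let $\Lambda_*(\gamma)=\inf_{\kappa>0}\mathcal L(\kappa)$. By Theorem 2, positive self-confirming signals exist for $\Lambda>\Lambda_*$ and do not exist for $\Lambda<\Lambda_*$. Theorem 3 says that $\Lambda_*(0)=\Lambda_0(0)$. Under strong urgency the two thresholds separate.

**Theorem 4 (Discontinuous transition).** *As $\gamma\to\infty$,*

$$\Lambda_0(\gamma)\sim\gamma^2,\qquad\Lambda_*(\gamma)\sim\tfrac23\gamma^2 .$$

*Hence the interval $(\Lambda_*,\Lambda_0)$ is nonempty for all large $\gamma$. For $\Lambda$ in this interval there are at least two positive self-confirming signals. Solutions of (10) tend to zero from small initial signals, and to a positive self-confirming signal from large ones.*

In this range the market's long-run behavior depends on how the dial was first set. Brokers who begin with a weak fictive signal learn that it is absent. In the same market, brokers who begin with a strong one keep measuring mean-reversion indefinitely.

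## 6 The value of the signal

A confirmed signal might be expected to pay for itself. The next result says otherwise.

**Proposition 2.** *Consider a single arrival-price type at the stationary price, with any $\kappa,\Lambda>0$ and $\gamma\ge0$. Then*

$$\mathbb E\int_0^1\Delta_s(a)\,\dot y_s(a)\,da=0 .$$

*The expected cost of an order exceeds that of the Almgren–Chriss curve, executed in the same market, by*

$$\mathbb E\int_0^1\big(\eta\,\dot y_s(a)^2+\beta\,y_s(a)^2\big)\,da>0 .$$

The mechanism is the absence of round-trip profits under linear permanent impact (Huberman and Stanzl, 2004), applied to the crowd as a whole. At a positive self-confirming signal, the estimator returns exactly the assumed $\kappa$, and yet each broker would gain by setting it to zero.

## 7 Conclusion

In the continuum model, the LQR crowd cannot destabilize the price, but it can validate its own signal. For identical arrival-price orders without urgency, this is possible exactly when $\Lambda>24$. With strong urgency, the outcome can depend on the initial signal. In neither case does the signal improve the expected execution price.

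We have not treated finite crowds, or the sign-constrained Model Predictive Control version of CPR's strategy, whose feedback is nonlinear. Also open are the monotonicity of $\mathcal L$ at $\gamma=0$ and the least urgency at which the two thresholds separate.

## 8 Appendix

### 8.1 Proofs of Theorem 1 and Proposition 1

Two integrations by parts, using $\Psi''=\gamma^2\Psi$, give

$$R_{i\omega}(\tau)=\frac{\Psi'(\tau)-\cos\omega\tau-i\,\big(\omega\Psi(\tau)-\sin\omega\tau\big)}{(\gamma^2+\omega^2)\Psi(\tau)} . \tag{12}$$

**Lemma 1.** *For constant $\kappa>0$, the functions $h$ and $w=h/\Psi$ are smooth on $[0,T]$ and positive on $(0,T]$, and $h(0)=0$. Moreover $h$ is nondecreasing and $w$ is nonincreasing. For fixed $\tau>0$, $h(\tau)$ increases to $1$ as $\kappa\to\infty$.*

*Proof.* We have $h\Psi=\int_0^\tau\kappa e^{-\kappa(\tau-u)}\Psi(u)\,du$. This function and $\Psi^2$ are analytic with a double zero at $0$, which gives smoothness and $h(0)=0$. Positivity is clear.

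Since $\Psi$ is log-concave, $\Psi(\tau-r)/\Psi(\tau)$ is nondecreasing in $\tau$, and hence so is $h$. Next, $(h\Psi)'=\kappa(1-h)\Psi$, so

$$w(\tau)=\int_0^\tau\kappa(1-h)\Psi\ \Big/\int_0^\tau2\Psi'\Psi .$$

This is a running weighted mean of the nonincreasing function $\kappa(1-h)/(2\Psi')$, so it is nonincreasing.

Finally, $h(\tau)=\mathbb E\,\Psi\big((\tau-\xi/\kappa)^+\big)/\Psi(\tau)$ for a standard exponential variable $\xi$. This proves the last claim. ∎

**Lemma 2.** *For an arrival-price type and $\omega>0$, there is $\tau_*\in(0,T]$, depending only on $\omega$ and $T$, such that*

$$(\gamma^2+\omega^2)\operatorname{Re}\hat K(i\omega)\ge\int_0^{\tau_*}w(\tau)\big(\Psi'(\tau)-\cos\omega\tau\big)\big(1-\cos\omega(T-\tau)\big)\,d\tau>0 .$$

*Proof.* After changing the unit of time, we may assume $\omega=1$. Put $\phi(\tau)=1-\cos(T-\tau)$. By (6) and (12),

$$(1+\gamma^2)\operatorname{Re}\hat K(i)=\int_0^T\Big[w\Psi'\phi+h\sin(T-\tau)-w(\cos\tau-\cos T)\Big]d\tau .$$

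Since $\phi'=-\sin(T-\tau)$ and $h(0)=\phi(T)=0$, the middle term has integral $\int_0^Th'\phi$. So the right side equals $\int_0^TF$, where

$$F=(h'+w\Psi')\,\phi-w(\cos\tau-\cos T).$$

We bound this integral differently for small and large $\tau$.

*Small $\tau$.* The addition formula for $\cos(\tau+(T-\tau))$ gives

$$F=(w\,\phi\sin\tau)'+m\phi,\qquad m=w'(\Psi-\sin\tau)+2w(\Psi'-\cos\tau). \tag{13}$$

Observe that

$$m\,(\Psi-\sin\tau)=\Big[h\cdot(\Psi-\sin\tau)\cdot\Big(1-\frac{\sin\tau}{\Psi}\Big)\Big]' .$$

For $0<\tau\le\min(T,\pi)$, all three factors are nonnegative and nondecreasing. For the last one, this holds because $\sin\tau/\tau$ and $\tau/\Psi$ are nonnegative and nonincreasing there. Keeping only the derivative of the middle factor gives $m\ge w(\Psi'-\cos\tau)$.

Write $T=\theta+2\pi n$ with $\theta\in(-\pi,\pi]$ and $n$ an integer. Set

$$\tau_0=\frac{\theta+\pi}{2}\in(0,\pi],\qquad\tau_*=\min(T,\tau_0).$$

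The function $w\phi\sin\tau$ vanishes at $0$ and is nonnegative at $\tau_*$. So (13) yields

$$\int_0^{\tau_*}F\ge\int_0^{\tau_*}w(\Psi'-\cos\tau)\,\phi\,d\tau>0 .$$

*Large $\tau$.* It remains to show that $\int_{\tau_0}^TF\ge0$ when $\tau_0<T$. Let $c=\cos(\theta/2)\ge0$. Since $h'\ge0$ and $\Psi'\ge1$, we have $F\ge wG$, where

$$G(\tau)=1+\cos T-\cos\tau-\cos(T-\tau)=2c\big[c-\cos(\tau-\theta/2)\big].$$

The choice of $\tau_0$ makes all the partial integrals of $G$ nonnegative:

$$\int_{\tau_0}^uG=2c\big[c(u-\tau_0)+1-\sin(u-\theta/2)\big]\ge0\qquad(u\ge\tau_0).$$

As $w$ is nonnegative and nonincreasing, an integration by parts gives $\int_{\tau_0}^TwG\ge0$. ∎

*Proof of Theorem 1.* By conjugation it suffices to prove statement 1 for $\omega>0$. Lemma 2 covers arrival-price types. For the running VWAP, put $x=\omega b$. Then

$$1-E_{i\omega}(b)=1-\frac{\sin x}{x}+i\,\frac{1-\cos x}{x}.$$

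For almost every $b$, this lies in the open first quadrant. By (12), $R_{i\omega}(\tau)$ lies in the open fourth quadrant for almost every $\tau$. Their product has positive real part. Since $h\ge0$ is not almost everywhere zero, (6) gives statement 1.

The function $\hat{\mathbf K}$ is entire and tends to zero as $|z|\to\infty$ in $\operatorname{Re}z\ge-1$. By statement 1 and the minimum principle, $\operatorname{Re}\hat{\mathbf K}\ge0$ on the closed right half-plane. So $1+\hat{\mathbf K}$ has no zero in $\operatorname{Re}z\ge-\varepsilon$ for some $\varepsilon>0$.

We use the Paley–Wiener theorem (Gripenberg, Londen and Staffans, 1990, Chapter 2). It states that if $k\in L^1(\mathbb R_+)$ and $1+\hat k\ne0$ on $\operatorname{Re}z\ge0$, then the resolvent $\Gamma$, defined by $\Gamma+k*\Gamma=k$, is integrable. Apply it to $e^{\varepsilon r}\mathbf K(r)$. It shows that the resolvent $\Gamma$ of $\mathbf K$ satisfies $\int e^{\varepsilon r}|\Gamma(r)|\,dr<\infty$. Also $1-\hat\Gamma=(1+\hat{\mathbf K})^{-1}$, so $\int\Gamma=0$. Therefore

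$$S_t=\sigma W_t-\sigma\int_0^\infty\Gamma(r)\,(W_{t-r}-W_t)\,dr$$

solves (5), and $Y$ has the stated properties.

Let $e$ be the difference between another solution and $S$. On $(0,\infty)$ it solves $e+\mathbf K*e=f$, where $f$ comes from the difference of the histories and is bounded with compact support. Hence $e=f-\Gamma*f$ decays exponentially. This proves statement 2.

Formula (8) follows from the Itô isometry and Plancherel's theorem. With $\hat{\mathbf K}=0$, its right side equals $a$. For $\omega\ne0$,

$$|1+c\hat{\mathbf K}(i\omega)|^2=1+2c\operatorname{Re}\hat{\mathbf K}(i\omega)+c^2|\hat{\mathbf K}(i\omega)|^2$$

increases strictly from $1$ to $\infty$ with $c\ge0$. This gives $D(a)<a$ and the dependence on $c$. For the limits of $D(a)/a$, substitute $x=\omega a$ in (8). Then use dominated convergence and the fact that $\hat{\mathbf K}(i\omega)$ vanishes at $0$ and at infinity. ∎

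*Proof of Proposition 1.* Formula (6) holds for any bounded gain. Let $\omega=9\pi/2$ and

$$Z(\tau)=R_{i\omega}(\tau)\big(1-e^{-i\omega(1-\tau)}\big).$$

This function vanishes at $\tau=1/9$ and $\tau=5/9$, and at these points $Z'=-i\omega R_{i\omega}$. By (12), the direction of $Z(\tau)$ tends to that of $(\pi/2-1)+i$ as $\tau\uparrow1/9$. It tends to that of $-(5\pi/2-1)-i$ as $\tau\downarrow5/9$.

These two vectors are linearly independent and their sum is $-2\pi$. So the negative real axis passes through the interior of the cone that they span. Take $h$ to be a suitably weighted sum of two narrow nonnegative bumps, one just left of $1/9$ and one just right of $5/9$. Then $\hat K(i\omega)=\int hZ$ is real and negative. Scale $h$ so that $h\le1$, and choose the arrival rate so that $1+\hat{\mathbf K}(i\omega)=0$. ∎

### 8.2 Proof of Theorem 2

From here on $T=1$, and $D$ is extended to an even function. By (7) and Lemma 1, $K\in C^1[0,1]$ and $K(1)=0$. The next lemma rests on the Yule–Walker argument, which Küchler and Mensch (1992) used for delay equations.

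**Lemma 3.** *For all $\kappa,\Lambda>0$ and $\gamma\ge0$,*

$$1-D(1)=\Lambda\int_0^1\big[K(1-r)-K(r)\big]D(r)\,dr, \tag{14}$$

$$\int_0^1K'(r)D(r)\,dr=0, \tag{15}$$

$$D(r)\le\min(3/r,\,24)\int_0^1D(a)\,da\qquad(0<r\le1). \tag{16}$$

*Proof.* Set $\Theta(a)=D(a)+\Lambda\int_0^1K(r)D(a-r)\,dr$. For real $u,v$ and $c>0$,

$$2\sigma^{-2}\,\mathbb E\big[(S_v-S_u)(S_0-S_{-c})\big]=D(v+c)+D(u)-D(v)-D(u+c).$$

For $a\ge0$, the increment $W_a-W_0$ is independent of $S_0-S_{-c}$. Expressing this increment through (5) gives

$$\Theta(a+c)+\Theta(0)=\Theta(a)+\Theta(c).$$

Being continuous, $\Theta$ is therefore affine on $[0,\infty)$. Its slope is $1$, because $D(a)/a\to1$ at infinity and $\int K=0$.

The equality $\Theta(1)-\Theta(0)=1$ is (14). Next, write the integral in $\Theta$ as $\int_{a-1}^aK(a-u)D(u)\,du$ and differentiate at $a=0+$. Since $D(0)=K(1)=0$ and $D'(0+)=1$, we obtain $1=1+\Lambda\int_0^1K'D$. This is (15).

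For (16) we use the Cusa–Huygens inequality

$$1-\cos x\le3\Big(1-\frac{\sin x}{x}\Big).$$

It holds for all $x\neq0$, because $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$. Together with (8), it gives $D(r)\le\frac3r\int_0^rD$. In particular $D\le6\int_0^1D$ on $[\frac12,1]$. For $r<\frac12$, use $D(r)\le2D(r+\frac12)+2D(\frac12)$. ∎

*Proof of Theorem 2.* By (8), $\Phi$ is jointly continuous. By Theorem 1, it increases strictly from $0$ to $\infty$ with $\Lambda$. This gives the existence, uniqueness and continuity of $\mathcal L$, and the statement on signs.

*Weak signals.* Fix $\Lambda$ and let $\kappa\to0$. Then $K=O(\kappa)$ uniformly, so (8) gives $D(r)=r(1+O(\kappa))$. By (14) and $\int K=0$,

$$1-D(1)=\Lambda\int_0^1(1-2r)K(r)\,dr+O(\kappa^2)=2\Lambda\hat K'(0)+O(\kappa^2).$$

By (6), $\hat K'(0)=\kappa\int_0^1(1-\tau)R_\kappa R_0\,d\tau$, where $R_0(\tau)=\gamma^{-1}\tanh(\gamma\tau/2)$. Hence

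$$\frac{\Phi(\kappa,\Lambda)}{\kappa}\longrightarrow\frac{2\Lambda}{\gamma^2}\int_0^1(1-\tau)\tanh^2\frac{\gamma\tau}2\,d\tau=\frac{\Lambda}{\Lambda_0(\gamma)} .$$

For $\gamma=0$ we have $R_0=\tau/2$, and the limit is $\Lambda/24$. The statement on signs now gives $\mathcal L(0+)=\Lambda_0$.

*Strong signals.* Since $|\hat K(i\omega)|\le2$, formula (8) gives $\Phi\le(1+2\Lambda)^2$. So $\mathcal L(\kappa)\to\infty$ as $\kappa\to\infty$. It suffices to find the behavior of $\Phi$ when both $\kappa$ and $\Lambda$ tend to infinity.

Let $\hat K_\infty$ be (6) with $h\equiv1$. One integration by parts gives

$$i\omega R_{i\omega}(\tau)=1-\int_0^\tau e^{-i\omega r}\,\frac{\Psi'(\tau-r)}{\Psi(\tau)}\,dr .$$

This is bounded by $2$ in modulus and tends to $1$ as $|\omega|\to\infty$. From (6) we deduce

$$|\hat K(i\omega)-\hat K_\infty(i\omega)|\le4\min(|\omega|,|\omega|^{-1})\int_0^1(1-h),$$

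and the last integral tends to zero by Lemma 1. We also deduce that $\hat K_\infty(i\omega)\sim i\omega B$ at $0$ and $\hat K_\infty(i\omega)\sim1/(i\omega)$ at infinity. Moreover $\hat K_\infty(i\omega)\ne0$ for $\omega\ne0$, because the lower bound in Lemma 2 increases with $\kappa$.

Fix $\varepsilon\in(0,1)$. For suitable $0<\omega_1<\omega_2$ and all large $\kappa$, it follows that:

- on $|\omega|\le\omega_1$, the ratio of $|1+\Lambda\hat K|$ to $|1+i\omega\Lambda B|$ lies in $[1-\varepsilon,1+\varepsilon]$;
- on $|\omega|\ge\omega_2$, the same holds for its ratio to $|1+\Lambda/(i\omega)|$;
- in between, $|1+\Lambda\hat K|\ge c\Lambda$ for some $c>0$.

Integrating (8) in $a$ gives

$$\Lambda\int_0^1D=\frac1\pi\int_{\mathbb R}g(\omega)\,\frac{\Lambda\,d\omega}{|1+\Lambda\hat K(i\omega)|^2},\qquad g(\omega)=\frac1{\omega^2}\Big(1-\frac{\sin\omega}{\omega}\Big).$$

Here $g(0)=1/6$ and $\omega^2g(\omega)\to1$ at infinity. Up to factors $(1\pm\varepsilon)^{-2}$, the low frequencies contribute $1/(6B)$ in the limit and the high frequencies contribute $1$. The middle range contributes $O(1/\Lambda)$. Letting $\varepsilon\to0$, we get

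$$\Lambda\int_0^1D\to1+\frac1{6B}.$$

By (16), $D(1)\to0$. Thus $\Lambda/\Phi\to2+1/(3B)$, and we conclude by taking $\Lambda=\mathcal L(\kappa)$. ∎

### 8.3 Proof of Theorem 3

For $\gamma=0$,

$$w(\tau)=\kappa\int_0^1(1-u)e^{-\kappa\tau u}\,du .$$

On $[0,\infty)$ this decreases strictly from $\kappa/2$ to $0$. Formula (7) gives, with oriented integrals,

$$K(1-r)-K(r)=\int_{1-r}^r\tau w(\tau)\,d\tau,\qquad K'(r)=\int_{1-r}^rw(\tau)\,d\tau-(1-r)w(1-r).$$

By (15), we may subtract $K'/3$ from the bracket in (14). This gives the exact formula

$$\Phi=\frac\Lambda2\,\frac{\int_0^1MD}{\int_0^1D},\qquad M(r)=\int_{1-r}^r\Big(\tau-\frac13\Big)w(\tau)\,d\tau+\frac{1-r}3\,w(1-r). \tag{17}$$

The coefficient $1/3$ is chosen so that a constant $w$ gives a constant $M$. We now show that $M<\kappa/12$ on $(0,1)$.

Write $w(\tau)=\int_0^\infty\mathbf 1_{\{\tau<s\}}\,\nu(ds)$, where $\nu(ds)=-w'(s)\,ds$ has positive density and total mass $\kappa/2$. Then $M=\int M_s\,\nu(ds)$, where

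$$M_s(r)=P(r\wedge s)-P\big((1-r)\wedge s\big)+\frac{1-r}3\,\mathbf 1_{\{1-r<s\}},\qquad P(x)=\frac{x^2}2-\frac x3 .$$

There are four cases.

- If $s\le\min(r,1-r)$, then $M_s(r)=0$.
- If $s>\max(r,1-r)$, then $M_s(r)=1/6$.
- If $r<s\le1-r$, then $M_s(r)=P(r)-P(s)\le1/18$. Indeed $P\le0$ on $[0,\frac12]$ and $\min P=-1/18$.
- If $1-r<s\le r$, then $M_s(r)$ is convex in $s$. Its endpoint values are $(1-r)/3\le1/6$ and $1/6$.

So $M_s(r)\le1/6$ in all cases, and the first case has positive $\nu$-measure. Hence $M(r)<\kappa/12$, and (17) gives the upper bound in (11). The lower bound follows from $D(1)<1$.

By (11), $\mathcal L(\kappa)>24$ for every $\kappa>0$. By Theorem 2, $\mathcal L$ is continuous, $\mathcal L(0+)=24$ and $\mathcal L(\infty)=\infty$. Its range is therefore exactly $(24,\infty)$.

For any $\gamma$, the right side of (10) is locally Lipschitz by (6) and (8), and it has the sign of $\Lambda-\mathcal L(\kappa)$. Solutions are thus monotone and bounded, and they converge to a self-confirming signal. Here the right side is negative for all $\kappa>0$ if $\Lambda\le24$, and positive for small $\kappa>0$ if $\Lambda>24$. This proves the claims on (10).

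As $\Lambda\to\infty$, we must have $\kappa_\Lambda\to\infty$, and Theorem 2 with $B=1/12$ gives $\kappa_\Lambda\sim\Lambda/6$.

As $\Lambda\downarrow24$, the properties of $\mathcal L$ just listed force $\kappa_\Lambda\to0$. Expanding $w=\kappa/2-\kappa^2\tau/6+O(\kappa^3)$ gives $M=\kappa/12-\kappa^2n(r)+O(\kappa^3)$, where

$$6n(r)=\frac{r^3-(1-r)^3}3-\frac{2r-1}6+\frac{(1-r)^2}3,\qquad\int_0^1r\,n(r)\,dr=\frac1{120}.$$

For bounded $\Lambda$ we have $D(r)=r(1+O(\kappa))$, so (17) yields

$$\Phi=\frac{\Lambda\kappa}{24}\Big(1-\frac\kappa5+O(\kappa^2)\Big).$$

Setting $\Phi=\kappa$ completes the proof. ∎

### 8.4 Proof of Theorem 4

The equivalent for $\Lambda_0$ follows from its formula. We bound $\Lambda_*$ from both sides.

*Lower bound.* By (7), $K(1-r)-K(r)=J(1-r)-J(r)$, where

$$J(s)=\int_s^1h(\tau)\,\frac{\Psi(\tau-s)+\Psi(s)}{\Psi(\tau)}\,d\tau=\int_s^1h(\tau)\,\frac{e^{-\gamma s}+e^{-\gamma(\tau-s)}}{1+e^{-\gamma\tau}}\,d\tau .$$

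Let $\bar h=\kappa/(\kappa+\gamma)$. We have

$$e^{-\gamma r}\big(1-e^{-2\gamma(\tau-r)}\big)\le\frac{\Psi(\tau-r)}{\Psi(\tau)}\le e^{-\gamma r}. \tag{18}$$

Insert these bounds in $h=\kappa R_\kappa$, keeping only $r\le\tau/2$ for the lower one. This gives

$$\bar h\,(1-e^{-\gamma\tau/2})(1-e^{-\gamma\tau})\le h(\tau)\le\bar h .$$

Consequently

$$1-\varepsilon_\gamma(s)\le\frac{\gamma}{\bar h}J(s)\le1+\gamma e^{-\gamma s},$$

where

$$1-\varepsilon_\gamma(s)=\frac{(1-e^{-\gamma s/2})(1-e^{-\gamma s})(1-e^{-\gamma(1-s)})}{1+e^{-\gamma s}} .$$

The function $\varepsilon_\gamma$ takes values in $[0,1]$, does not depend on $\kappa$, and tends to zero pointwise on $(0,1)$. By (14) and (16),

$$\Phi\le\frac{\Lambda\bar h}{2\gamma}\int_0^1\big[\gamma e^{-\gamma(1-r)}+\varepsilon_\gamma(r)\big]\min(3/r,24)\,dr\le\Big(\frac32+o(1)\Big)\frac{\Lambda\kappa}{\gamma^2}.$$

The $o(1)$ term depends only on $\gamma$. Setting $\Phi=\kappa$ shows that $\liminf\Lambda_*/\gamma^2\ge2/3$.

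*Upper bound.* Fix $\alpha>2/3$ and $\kappa>0$, and put $\Lambda=\alpha\gamma^2$ and $\ell=\alpha\kappa$. By (18), for fixed $\tau>0$ and $\operatorname{Re}z\ge0$, we have $|\gamma R_z(\tau)|\le1$ and $\gamma R_z(\tau)\to1$ as $\gamma\to\infty$. Hence (6) gives

$$\Lambda\hat K(i\omega)\longrightarrow\ell\,k(\omega),\qquad k(\omega)=1-\frac{1-e^{-i\omega}}{i\omega}.$$

Define $D_\ell$ and $\Phi_\ell$ by (8) and (9), with $\ell k$ in place of $\hat{\mathbf K}$. Since $|1+\Lambda\hat K|\ge1$, dominated convergence gives $\Phi\to\Phi_\ell$.

We have $k(\omega)\sim i\omega/2$ at $0$. Also $\operatorname{Re}k(\omega)=1-\sin\omega/\omega$ is bounded below by a positive constant outside each neighborhood of $0$. Repeat the frequency splitting of Section 8.2 as $\ell\to\infty$. Only low frequencies contribute, with $1/2$ in place of $B$. We obtain $\ell\int_0^1D_\ell\to1/3$ and $D_\ell(1)\to0$. Thus

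$$\frac{\Phi_\ell}{\kappa}\longrightarrow\frac{3\alpha}2>1\qquad(\kappa\to\infty).$$

Fix $\kappa$ with $\Phi_\ell>\kappa$. For all large $\gamma$ we then have $\Phi(\kappa,\alpha\gamma^2)>\kappa$, that is, $\mathcal L(\kappa)<\alpha\gamma^2$. Therefore $\limsup\Lambda_*/\gamma^2\le2/3$.

*Coexistence.* Let $\Lambda_*<\Lambda<\Lambda_0$, and choose $\kappa_1$ with $\mathcal L(\kappa_1)<\Lambda$. Since $\mathcal L(0+)>\Lambda$ and $\mathcal L(\infty)=\infty$, the equation $\mathcal L(\kappa)=\Lambda$ has a root on each side of $\kappa_1$. The right side of (10) is negative for small $\kappa>0$, so small initial signals tend to zero. It is positive at $\kappa_1$, so solutions started above $\kappa_1$ stay above it and converge to a positive root. ∎

### 8.5 Proof of Proposition 2

Since $K\in C^1[0,1]$, the stationary Gaussian process $Y$ is continuously differentiable, both pathwise and in mean square. Stationarity gives $\mathbb E[Y_0\dot Y_0]=0$.

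Integrate by parts, using $y_s(0)=y_s(1)=0$ and $dS=\sigma\,dW+\mu\dot Y\,dt$. The Brownian integral has mean zero, so

$$\mathbb E\int_0^1\Delta_s(a)\dot y_s(a)\,da=-\mu\int_0^1\mathbb E\big[y_s(a)\dot Y_{s+a}\big]\,da .$$

By stationarity and (4), the right side equals

$$-\mu\int_0^1\mathbb E\big[y_{-a}(a)\dot Y_0\big]\,da=-\frac\mu\rho\,\mathbb E[Y_0\dot Y_0]=0 .$$

Let $(x^0,q^0)$ be the deterministic Almgren–Chriss curve. Then $x=x^0+\mathfrak s\dot y_s$, $q=q^0-\mathfrak sy_s$ and $p=\mathfrak s\Delta_s$. The processes $y_s$ and $\dot y_s$ are centered, so their products with $x^0$ and $q^0$ have mean zero. The excess cost is therefore

$$\mathbb E\int_0^1\big(\eta\dot y_s^2+\beta y_s^2+\Delta_s\dot y_s\big)\,da .$$

The last term vanishes by the first part. The first term is positive by (3), since $h>0$ on $(0,1]$ and $\Delta_s$ is not identically zero. ∎

## References

Almgren, R. and Chriss, N. (2001). Optimal execution of portfolio transactions. *Journal of Risk* 3, 5–40.

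Bayraktar, E. and Munk, A. (2017). Mini-flash crashes, model risk, and optimal execution. arXiv:1705.09827.

Benhamou, E., Ohana, J.-J., Guez, B., Setrouk, E., Saadi, C. and Jacquot, T. (2026). Penalize the common trade: a collision-aware layer for learned portfolios. arXiv:2611.03453.

Bertsimas, D. and Lo, A. W. (1998). Optimal control of execution costs. *Journal of Financial Markets* 1, 1–50.

Cardaliaguet, P. and Lehalle, C.-A. (2018). Mean field game of controls and an application to trade crowding. *Mathematics and Financial Economics* 12, 335–363.

Clinet, S., Perreton, J.-F. and Reydellet, S. (2021). Optimal trading: a model predictive control approach. arXiv:2110.11008.

Desoer, C. A. and Vidyasagar, M. (1975). *Feedback Systems: Input-Output Properties*. Academic Press.

Esponda, I. and Pouzo, D. (2016). Berk–Nash equilibrium: a framework for modeling agents with misspecified models. *Econometrica* 84, 1093–1130.

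Evans, G. W. and Honkapohja, S. (2001). *Learning and Expectations in Macroeconomics*. Princeton University Press.

Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.

Hommes, C. and Sorger, G. (1998). Consistent expectations equilibria. *Macroeconomic Dynamics* 2, 287–321.

Hommes, C. and Zhu, M. (2014). Behavioral learning equilibria. *Journal of Economic Theory* 150, 778–814.

Huberman, G. and Stanzl, W. (2004). Price manipulation and quasi-arbitrage. *Econometrica* 72, 1247–1275.

Küchler, U. and Mensch, B. (1992). Langevin's stochastic differential equation extended by a time-delayed term. *Stochastics and Stochastics Reports* 40, 23–42.

Leclère, J. and Rosenbaum, M. (2026). Mean-field equilibrium of heterogeneous agents under market impact. arXiv:2609.03115.

Lehalle, C.-A. and Neuman, E. (2019). Incorporating signals into optimal trading. *Finance and Stochastics* 23, 275–311.

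Neuman, E. and Voß, M. (2023). Trading with the crowd. *Mathematical Finance* 33, 548–617.

Wyart, M. and Bouchaud, J.-P. (2007). Self-referential behaviour, overreaction and conventions in financial markets. *Journal of Economic Behavior & Organization* 63, 1–24.
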